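# Convolutional Analysis Operator Learning: Optimal Dependence on the Spectrum of the Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chun, Hong, Adcock and Fessler bounded the error of the filter update in convolutional analysis operator learning (CAOL) through the smallest eigenvalue of the data Gram matrix. This paper proves a deterministic bound in which each component of the model mismatch is divided by its own eigenvalue. The bound holds for mismatch of any size, and it also strengthens the Li–Sun inequality for polar factors. Its weights are optimal within a factor of 11 for every training set with an invertible Gram matrix. An improved *expected* error bound follows. For Gaussian mismatch, we determine the minimax risk within absolute constants at every noise level and show that the filter update attains it. Finally, we give a *high probability* bound that has no error floor when the sparse codes come from the optimal filters.

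## I. Introduction

Convolutional analysis operator learning (CAOL) trains sparsifying filters without supervision, and its low memory use permits large training sets [2]. Chun, Hong, Adcock and Fessler [1] studied how the accuracy of its filter update depends on those sets. They proved a deterministic error bound and deduced bounds in expectation and with high probability. All three treat the whole model mismatch as if it lay in the direction where the images have the least energy. This is costly for natural images, whose energy varies greatly across frequencies.

This paper determines the correct dependence on the whole spectrum. The first main result is a *deterministic* bound with a matching lower bound, and it yields a bound on the *expected* error. (See Theorems 1 and 2 and Corollary 3.) The second identifies the *minimax* risk under Gaussian mismatch. (See Theorem 4.) The third is a *high probability* bound that improves every term of its counterpart in [1]. (See Theorem 5.) As in [1], the results concern one filter update, and not the convergence of the whole alternating algorithm.

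## II. Backgrounds and Preliminaries

### A. CAOL with orthogonality constraints

Let $x_1,\dots,x_L\in\mathbb C^N$ be training images, let $K\ge R$, and let $\mathcal D:=\{D\in\mathbb C^{R\times K}:DD^H=I/R\}$. For a parameter $\alpha>0$, CAOL learns filters $D=[d_1,\dots,d_K]$ from

$$\min_{D\in\mathcal D}\ \min_{\{z_{l,k}\}}\ \sum_{l,k}\|d_k\circledast x_l-z_{l,k}\|_2^2+\alpha\|z_{l,k}\|_0. \tag{P0}$$

The usual algorithm alternates between the codes $z_{l,k}$, which are found by hard thresholding, and the filters.

### B. Filter update as a polar decomposition

Define $\Psi_l\in\mathbb C^{N\times R}$ by $\Psi_ld=d\circledast x_l$, so that its columns are circular shifts of $x_l$. With $Z_l:=[z_{l,1},\dots,z_{l,K}]$, the filter update is

$$D^\star\in\operatorname*{argmin}_{D\in\mathcal D}\sum_l\|\Psi_lD-Z_l\|_F^2. \tag{P1}$$

Following [1], write $Z_l=\Psi_lD_{\rm true}+E_l$, where $D_{\rm true}\in\mathcal D$ and $E_l$ is the model mismatch. Put

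$$G:=\sum_l\Psi_l^H\Psi_l,\qquad M:=\sum_l\Psi_l^HE_l,\qquad A:=\sum_l\Psi_l^HZ_l=GD_{\rm true}+M.$$

Let $\lambda_1\ge\dots\ge\lambda_R$ be the eigenvalues of $G$, with orthonormal eigenvectors $u_i$.

Since $\sum_l\|\Psi_lD\|_F^2$ is constant on $\mathcal D$, (P1) maximizes $\operatorname{Re}\operatorname{tr}(AD^H)$. A matrix $D\in\mathcal D$ is a maximizer if and only if $A=HD$ for some $H\succeq0$ [3, Lem. 4.2]. Necessarily $H=(RAA^H)^{1/2}$, and the maximizer is unique when $A$ has full row rank. Thus

$$M=HD^\star-GD_{\rm true}. \tag{1}$$

In this notation, [1, Thm. 1] states that if $G\succ0$ and $A$ has full row rank, then

$$\|D^\star-D_{\rm true}\|_F^2\le5\|M\|_F^2/\lambda_R^2. \tag{2}$$

## III. Main Results: Dependence of CAOL on the Data Spectrum

The results use the weights

$$\omega_i:=4+\sum_{j=i}^{R-1}\min\Big\{4,\ \log\frac{\lambda_j}{\lambda_{j+1}}\Big\}\ \le\ \min\Big\{4+\log\frac{\lambda_i}{\lambda_R},\ 4(R-i+1)\Big\}. \tag{3}$$

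Up to a constant factor, $\omega_i$ counts the scales that the spectrum occupies at or below $\lambda_i$. We begin with the *deterministic* bound.

**Theorem 1.** *Suppose that $G\succ0$. For every mismatch, every solution of (P1) satisfies*

$$\|D^\star-D_{\rm true}\|_F^2\le\sum_{i=1}^R\frac{\omega_i}{\lambda_i^2}\|u_i^HM\|_2^2. \tag{4}$$

*More generally, let $0\le\eta\le\lambda_{\min}(H)$, and define $\omega_i(\eta)$ as in (3) with each $\lambda_j$ replaced by $\max\{\lambda_j,\eta\}$. Then*

$$\|D^\star-D_{\rm true}\|_F^2\le\sum_{i=1}^R\frac{\omega_i(\eta)}{(\lambda_i+\eta)^2}\|u_i^HM\|_2^2\le\frac{4\|M\|_F^2}{(\lambda_R+\eta)^2}. \tag{5}$$

In direction $u_i$, (4) improves (2) by the factor $5(\lambda_i/\lambda_R)^2/\omega_i$, and it needs no rank condition on $A$. The matrix $G^{-1}M$ is the error of unconstrained least squares. So (4) also shows that the orthogonality constraint never multiplies the squared error by more than $\min\{4+\log(\lambda_1/\lambda_R),4R\}$.

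The growth of the weights is unavoidable.

**Theorem 2.** *Fix any training set with $G\succ0$, any $D_{\rm true}\in\mathcal D$, and any $i$. Then*

$$\max\Big\{4,\frac{\omega_i}{11}\Big\}\le\sup\frac{\lambda_i^2\|D^\star-D_{\rm true}\|_F^2}{\|M\|_F^2}\le\omega_i, \tag{6}$$

*where the supremum is over mismatches for which $M=u_iu_i^HM\ne0$ and $A$ has full row rank.*

Hence any valid bound of the form $\operatorname{tr}(M^HWM)$, with $W$ independent of the mismatch, has $u_i^HWu_i\ge\omega_i/(11\lambda_i^2)$ for all $i$. The weight $\omega_R=4$ is exactly optimal.

For fixed images and centered mismatch, Theorem 1 gives an *expected* error bound.

**Corollary 3.** *Suppose that $G\succ0$ and that the $E_l$ are independent with mean zero. Let $\bar\sigma^2:=\max_l\lambda_{\max}(\mathbb E\,E_lE_l^H)$. Then*

$$\mathbb E\|D^\star-D_{\rm true}\|_F^2\le\bar\sigma^2\sum_{i=1}^R\frac{\omega_i}{\lambda_i}. \tag{7}$$

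The corresponding bound in [1] is $5\bar\sigma^2\sum_i\lambda_i/\lambda_R^2$. For example, let $\lambda_1=\dots=\lambda_{R-1}=\kappa\lambda_R$. In units of $\bar\sigma^2/\lambda_R$, that bound equals $5+5(R-1)\kappa$, while (7) is at most $4+8(R-1)/\kappa$.

For Gaussian mismatch the weights disappear, and the risk can be determined from both sides.

**Theorem 4.** *Suppose that $G\succ0$ and that all entries of the $E_l$ are i.i.d. $\mathcal{CN}(0,s^2)$ with $s>0$. Let*

$$\mathcal R:=\sum_{i=1}^R\min\Big\{\frac1R,\ \frac{(K-i+1)s^2}{\lambda_i}\Big\}.$$

*Then, for every $D_{\rm true}\in\mathcal D$,*

$$\frac{\mathcal R}{3}\le\mathbb E\|D^\star-D_{\rm true}\|_F^2=\inf_{\hat D}\sup_{D\in\mathcal D}\mathbb E_D\|\hat D-D\|_F^2\le12\mathcal R, \tag{8}$$

*where the infimum is over all $\mathcal D$-valued estimators and $\mathbb E_D$ takes $D$ as the true filters.*

The last theorem is a *probabilistic* bound in the sampling model of [1], where the mismatch may be correlated with the image.

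**Theorem 5.** *Let $(x_l,E_l)$ be i.i.d. copies of $(x,E)$, with $\|x\|_2\le\gamma$ and $\|E\|_F\le\sigma$ almost surely. Form $\Psi$ and $Z$ from $(x,E)$, and let $\bar\Lambda:=\mathbb E\,\Psi^H\Psi$. Fix any deterministic $\Gamma\succ0$, and put*

$$\tau:=\lambda_{\min}(\Gamma),\qquad W:=\Gamma^{-2}\big(\tfrac92I+\log(\Gamma/\tau)\big),\qquad B:=\mathbb E(\Psi^HZ)-\Gamma D_{\rm true}.$$

*For $0<\delta<\tau/(2R\gamma^2)$, with probability at least $1-3Re^{-L\delta^2/2}$, every solution of (P1) satisfies*

$$\|D^\star-D_{\rm true}\|_F\le\frac{\sigma\sqrt{\operatorname{tr}(W\bar\Lambda)/L}+\|W^{1/2}B\|_F+\sqrt{9R/2}\,\sigma\gamma\delta/\tau}{1-2R\gamma^2\delta/\tau}. \tag{9}$$

Note that $W\preceq\frac{9}{2\tau^2}I$. The choice $\Gamma=\bar\Lambda$ gives $B=\mathbb E\,\Psi^HE$. It therefore improves each term of the high probability bound in [1], as well as its failure probability.

Another choice of $\Gamma$ can remove the bias term. Suppose that $D_{\rm true}$ minimizes the expected cost in (P0), and that $Z$ is obtained by hard thresholding $\Psi D_{\rm true}$. Then $\operatorname{tr}(D_{\rm true}^H\Psi^HE)=-\|E\|_F^2$, so $\|\mathbb E\,\Psi^HE\|_F\ge\mathbb E\|E\|_F^2$. The bound in [1] thus has a positive floor unless thresholding discards nothing.

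However, $D_{\rm true}$ also minimizes $\mathbb E\|\Psi D-Z\|_F^2$ for these codes, so $\mathbb E\,\Psi^HZ=\bar HD_{\rm true}$ with $\bar H\succeq0$. If $\bar H$ is invertible, then $\Gamma=\bar H$ gives $B=0$, and (9) is $O(L^{-1/2})$ at any fixed confidence level.

## IV. Related Works

The bound (2) rests on a polar factor inequality of R.-C. Li [4]. The sharper inequality of W. Li and Sun [5] gives the last expression in (5), with $\eta=\lambda_{\min}(H)>0$. Replacing 5 by 4 in (2) is therefore already known.

Xu and Zhang [6] found the best coefficient of $\|M\|_F$ given all singular values of $A$ and $GD_{\rm true}$. Their coefficient tends to that of [5] as $M\to0$, whatever the direction of $M$. For small mismatch along $u_1$, (4) is smaller than their squared bound by a factor of order $(\lambda_1/\lambda_R)^2/\omega_1$. We do not claim that it is smaller for every $M$.

The closest results are the multiplicative and one-sided scaling bounds of R.-C. Li [7]; see also [8]. They apply to $A=GD_{\rm true}(I+T)$ with $T=RD_{\rm true}^HG^{-1}M$, and they involve $(I+T)^{-1}$. When $\|T\|_2\le1/2$, they give a squared error $O(\|G^{-1}M\|_F^2)$ without the weights $\omega_i$. Theorem 2 shows that no such bound with an absolute constant holds for all mismatches. Theorem 1 supplies the optimal global replacement, which is what permits (7) under second moment assumptions alone.

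Several ideas in the proofs have earlier sources. Comparing matrices through overlaps of their spectral bases goes back to Hoffman and Wielandt [9] and is used for polar factors in [6]. The ingredient added here is the potential (11), adapted to the spectrum. The example for Theorem 2 was suggested by Anderson's orthogonality catastrophe [10]. Theorem 4 uses the Bayes estimation of rotations as in [11], and Wahl's idea of a Cramér–Rao bound for equivariant estimators [12].

## V. Proof of Theorem 1

It suffices to prove (5), since (4) is the case $\eta=0$. We prove a scalar inequality with a correction term, and then show that the corrections have a nonpositive sum.

### A. A scalar inequality

Let $p,q\in\mathbb C$, $\lambda>0$, $h\ge0$ and $t\ge2$. Then

$$|p-q|^2\le\frac{t+2}{(\lambda+h)^2}|hp-\lambda q|^2+t\,\frac{\lambda-h}{\lambda+h}\big(|p|^2-|q|^2\big). \tag{10}$$

To see this, put $v=p-q$ and $z=(hp-\lambda q)/(\lambda+h)$. Since $\frac{\lambda-h}{\lambda+h}(p+q)=v-2z$, the last term of (10) is $t(|v|^2-2\operatorname{Re}\bar vz)$. The right side minus the left side therefore equals $|v-2z|^2+(t-2)|v-z|^2\ge0$.

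### B. The potential

Let $\mu_i:=\max\{\lambda_i,\eta\}$ and $S:=\bigcup_i[e^{-2}\mu_i,e^2\mu_i]$. Define the continuous nondecreasing function

$$\phi(r):=\begin{cases}4r/(\mu_R+r),&0\le r\le\mu_R,\\[2pt]2+\int_{\mu_R}^r\mathbf 1_S(y)\,dy/y,&r\ge\mu_R.\end{cases} \tag{11}$$

The integral over $[\mu_{j+1},\mu_j]$ is $\min\{4,\log(\mu_j/\mu_{j+1})\}$, so $\phi(\mu_i)+2=\omega_i(\eta)$.

For $c\ge0$ and almost every $r\ge\max\{c,\mu_R\}$, we have $(c+r)\phi'(r)\le2\le\phi(r)$. Hence

$$\frac{\phi(r)}{c+r}\quad\text{and}\quad\frac{\phi(r)+2}{(c+r)^2}\quad\text{are nonincreasing on }r\ge\max\{c,\mu_R\}. \tag{12}$$

Write $w_i:=\omega_i(\eta)/(\lambda_i+\eta)^2$. If $\lambda_i\le\mu_R$, then $\omega_i(\eta)=4$. Otherwise (12) with $c=\eta$ gives $w_i\le4/(\mu_R+\eta)^2$. In both cases $w_i\le4/(\lambda_R+\eta)^2$, which proves the second inequality in (5).

We claim that for every $i$, every $h\ge\eta$ and all $p,q\in\mathbb C$,

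$$|p-q|^2\le w_i|hp-\lambda_iq|^2+\big(\phi(\lambda_i)-\phi(h)\big)\big(|p|^2-|q|^2\big). \tag{13}$$

If $h=\lambda_i$, this follows from (10) with $t=2$. Otherwise, let $a<b$ be the numbers $h,\lambda_i$ in increasing order. Let $a':=\max\{a,\mu_R\}$, so that $a\le a'\le b$. Put

$$\varrho(a,b):=\frac{b-a}{b+a}=\tanh\Big(\frac12\log\frac ba\Big),\qquad t:=\frac{\phi(b)-\phi(a)}{\varrho(a,b)},$$

with $\varrho(0,b)=1$. For this $t$, the correction terms of (10) and (13) agree. It remains to check that $t\ge2$ and that $(t+2)/(\lambda_i+h)^2\le w_i$.

*Lower bound for $t$.* One of $a',b$ is among the $\mu_j$. Indeed, if $\lambda_i\ge\mu_R$ then $\mu_i=\lambda_i\in\{a',b\}$, and otherwise $a'=\mu_R$. By the definition of $S$,

$$\phi(b)-\phi(a')\ge\min\{2,\log(b/a')\}\ge2\varrho(a',b).$$

Also $\phi(a')-\phi(a)=2\varrho(a,a')$ by (11). Since $\tanh$ is subadditive on $[0,\infty]$, adding these gives $t\ge2$.

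*Upper bound for $t$.* By (12) with $c=a$,

$$\frac{2a\,\phi(b)}{a+b}\le\frac{2a\,\phi(a')}{a+a'}=\phi(a),$$

which rearranges to $t\le\phi(b)$. If $h<\lambda_i$, then $b=\mu_i$, so $(t+2)/(\lambda_i+h)^2\le w_i$. If $h>\lambda_i$, then $b=h\ge\mu_i$, and (12) with $c=\lambda_i$ gives

$$\frac{t+2}{(\lambda_i+h)^2}\le\frac{\phi(h)+2}{(\lambda_i+h)^2}\le\frac{\phi(\mu_i)+2}{(\lambda_i+\mu_i)^2}\le w_i.$$

This proves (13).

### C. Combined bound

Let $v_1,\dots,v_R$ be orthonormal eigenvectors of $H$, with eigenvalues $h_j\ge\eta$. The vectors $y_j:=\sqrt R\,(D^\star)^Hv_j$ are orthonormal. Extend them to an orthonormal basis $y_1,\dots,y_K$, and set $h_j:=\eta$ for $j>R$. Then $D^\star y_j=v_j/\sqrt R$ for $j\le R$, and $D^\star y_j=0$ for $j>R$. Define

$$p_{ij}:=u_i^HD^\star y_j,\qquad q_{ij}:=u_i^HD_{\rm true}y_j,\qquad c_{ij}:=|p_{ij}|^2-|q_{ij}|^2.$$

By (1), $u_i^HMy_j=h_jp_{ij}-\lambda_iq_{ij}$ for all $i,j$. Summing (13) gives

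$$\|D^\star-D_{\rm true}\|_F^2\le\sum_iw_i\|u_i^HM\|_2^2+\sum_{i,j}\big(\phi(\lambda_i)-\phi(h_j)\big)c_{ij}.$$

For each $i$, we have $\sum_jc_{ij}=1/R-1/R=0$. We may therefore replace $\phi(\lambda_i)$ by $\phi(\eta)$ in the last sum, which becomes

$$\sum_{j\le R}\big(\phi(\eta)-\phi(h_j)\big)\Big(\frac1R-\|D_{\rm true}y_j\|_2^2\Big).$$

Each first factor is nonpositive and each second factor is nonnegative. This proves (5). ∎

The proof used only (1), with $G\succ0$ and $H\succeq0$. It applies to any matrices related in this way.

## VI. Proof of Theorem 2

The upper bound is (4). For the lower bounds, note that any $M$ is realized by $E_l=\Psi_lG^{-1}M$. After unitary changes of basis and a common scaling of $G$ and $M$, we may assume that $G$ is diagonal, $\lambda_i=1$ and $\sqrt RD_{\rm true}=[I,0]$. Write $U=\sqrt RD^\star$, and let $e_j$ denote the coordinate row vectors of $\mathbb C^K$. We may choose row $i$ of $\sqrt RA$ freely, and every other row $j$ is $\lambda_je_j$.

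Choosing the row $-\varepsilon e_i$ with $\varepsilon>0$ reverses the sign of row $i$ of $U$. The ratio in (6) is then $4/(1+\varepsilon)^2$, so the supremum is at least 4.

### A. Construction

Set $i_0=i$. Let $i_{k+1}$ be the first index with $\lambda_{i_{k+1}}\le e^{-4}\lambda_{i_k}$, and stop at $i_n$ when there is none. The terms of (3) with $i_k\le j<i_{k+1}$ sum to at most 8, and those with $j\ge i_n$ sum to at most 4. Hence $\omega_i\le8(n+1)$.

Put $\nu_k:=\lambda_{i_k}\le e^{-4k}$, and choose row $i$ to be

$$-\varepsilon e_i+\sum_{k=1}^n\sqrt{\nu_k}\,e_{i_k}.$$

Call the resulting matrix $A_\varepsilon$. For $\varepsilon>0$ it is triangular with nonzero diagonal, so it has full row rank. As $\varepsilon\to0$,

$$R\|M\|_F^2\to1+\sum_{k=1}^n\nu_k<1.02. \tag{14}$$

The only nonzero entry in column $i$ of $A_\varepsilon$ is the diagonal entry $-\varepsilon$. Negating column $i$ of $U$ cannot increase $\operatorname{Re}\operatorname{tr}(A_\varepsilon U^H)$, so $\operatorname{Re}U_{ii}\le0$. Along a subsequence $\varepsilon\to0$, $U$ converges to a maximizer $U^0$ for $A_0$, with $\operatorname{Re}U^0_{ii}\le0$.

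### B. Lower bound for the error

The polar decomposition gives $A_0=U^0(A_0^HA_0)^{1/2}$. The matrix $A_0^HA_0$ is block diagonal, and its block on $i_1,\dots,i_n$ is

$$C=\operatorname{diag}(\nu_k^2)+\big[\sqrt{\nu_k\nu_m}\big]_{k,m}.$$

Hence $U^0_{i_ki_k}=\nu_k(C^{-1/2})_{kk}$ for $1\le k\le n$. The identity $C^{-1/2}=\frac2\pi\int_0^\infty(C+r^2I)^{-1}dr$ and the Sherman–Morrison formula give

$$1-U^0_{i_ki_k}=\frac1\pi\int_0^\infty\frac{2\nu_k^2r}{(\nu_k^2+r^2)^2}\cdot\frac{dr}{r+g(r)},\qquad g(r):=\sum_{m=1}^n\frac1{2\cosh\log(\nu_m/r)}.$$

The numbers $\log(\nu_m/r)$ are at least 4 apart, so at most one lies in $(-2,2)$. Therefore

$$g(r)\le\frac12+\frac{2e^{-2}}{1-e^{-4}}<0.78.$$

The first factor in the integral is a probability density with mean $\pi\nu_k/2<0.03$. Jensen's inequality gives $1-U^0_{i_ki_k}\ge1/(0.81\pi)>0.39$. It follows that

$$\|U^0-[I,0]\|_F^2=2\sum_j(1-\operatorname{Re}U^0_{jj})\ge2+0.78n.$$

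With (14), the supremum is at least $0.78(n+1)/1.02\ge\omega_i/11$. ∎

## VII. Proof of Corollary 3

The cross terms between different samples have zero mean. Hence

$$\mathbb E\|u_i^HM\|_2^2=\sum_l(\Psi_lu_i)^H\,\mathbb E(E_lE_l^H)\,(\Psi_lu_i)\le\bar\sigma^2u_i^HGu_i=\bar\sigma^2\lambda_i.$$

Taking expectations in (4) gives (7). ∎

## VIII. Proof of Theorem 4

We first show that $D^\star$ is minimax. We then bound its risk from above by that of a simpler estimator, and from below by an information inequality.

### A. Minimaxity

Almost surely $A$ has full row rank. The estimator $D^\star$ is equivariant under right multiplication by unitary matrices. These act transitively on $\mathcal D$ and preserve the noise law, so the risk of $D^\star$ is constant.

Give $D$ the uniform prior on $\mathcal D$. In singular bases of $A$, we have $A=[\operatorname{diag}(\sigma_i),0]$ and $D^\star=[I,0]/\sqrt R$. The posterior density is proportional to $\exp(2\sum_i\sigma_i\operatorname{Re}D_{ii}/s^2)$.

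This law is invariant under complex conjugation, and under negating row $i$ and column $i$ together. Its mean $\bar D$ is therefore real and diagonal. Pairing $D$ with the matrix obtained by negating row $i$ alone shows that $\bar D_{ii}\ge0$.

The posterior expected loss of $\hat D\in\mathcal D$ is $2-2\sum_i\bar D_{ii}\operatorname{Re}\hat D_{ii}$, which $D^\star$ minimizes. A Bayes estimator with constant risk is minimax. This proves the equality in (8).

### B. Upper bound for the risk

Choose coordinates with $G$ diagonal and $\sqrt RD_{\rm true}=[I,0]$. The rows of $Y:=\sqrt RG^{-1}A$ are

$$Y_i=e_i+\varepsilon_ig_i,\qquad\varepsilon_i^2:=Rs^2/\lambda_i,$$

where the $g_i$ are independent standard complex Gaussian rows. With $n_i:=K-i+1$, we have $R\mathcal R=\sum_i\min\{1,n_i\varepsilon_i^2\}$.

Let $P_i$ be the projector onto the orthogonal complement of $Y_1,\dots,Y_{i-1}$. It has rank $n_i$ almost surely. The Gram–Schmidt estimator $V$ has rows $V_i=Y_iP_i/\|Y_iP_i\|_2$. It is equivariant, so it has constant risk. By minimaxity, it suffices to show that $\mathbb E\|V-[I,0]\|_F^2\le12R\mathcal R$.

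Since $V_i$ is the unit vector closest to $Y_iP_i$, and $g_i$ is independent of $P_i$,

$$\mathbb E\|V_i-e_i\|_2^2\le4\,\mathbb E\|Y_iP_i-e_i\|_2^2=4\big(n_i\varepsilon_i^2+1-\mathbb E(P_i)_{ii}\big).$$

Columns $i,\dots,K$ of the first $i-1$ rows of $Y$ are exchangeable, and $\operatorname{tr}P_i=n_i$. Thus

$$n_i\big(1-\mathbb E(P_i)_{ii}\big)=\sum_{j<i}\mathbb E(P_i)_{jj}.$$

For $j<i$, the relation $Y_jP_i=0$ gives $(P_i)_{jj}=\varepsilon_j^2\|g_jP_i\|_2^2$. Omitting $Y_j$ enlarges $P_i$ to a projector of rank $n_i+1$ that is independent of $g_j$. So $\mathbb E(P_i)_{jj}\le(n_i+1)\varepsilon_j^2$, and

$$\mathbb E\|V_i-e_i\|_2^2\le4n_i\varepsilon_i^2+8\sum_{j<i}\varepsilon_j^2. \tag{15}$$

Let $k$ be the first index with $n_k\varepsilon_k^2>1$, or $k=R+1$ if there is none. By (15), the rows $i<k$ contribute at most $12\sum_{i<k}n_i\varepsilon_i^2$.

The other $m=R-k+1$ rows contribute at most $4m$. For these rows $\varepsilon_i\ge\varepsilon_k$, so

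$$\min\{1,n_i\varepsilon_i^2\}\ge n_i/n_k\ge(R-i+1)/m.$$

Summing gives $4m\le8\sum_{i\ge k}\min\{1,n_i\varepsilon_i^2\}$. The total is at most $12R\mathcal R$.

### C. Lower bound for the risk

Let $U=\sqrt RD^\star$ in the same coordinates. Conjugation and the simultaneous sign changes of part A preserve the law of $Y$, and they transform $U$ in the same way. So $\mathbb EU$ is real and diagonal, with entries $m_i$.

For a skew-Hermitian $X\in\mathbb C^{K\times K}$, consider the true filters $[I,0]e^{tX}/\sqrt R$. By equivariance, the mean of $U$ is then $(\mathbb EU)e^{tX}$. Its $(i,j)$ entry has derivative $m_iX_{ij}$ at $t=0$. The Fisher information for $t$ is $2\sum_{r\le R}\|e_rX\|_2^2/\varepsilon_r^2$.

For $j>i$, take $X$ supported on $(i,j)$ and $(j,i)$, with $X_{ij}=1$ or $X_{ij}=\sqrt{-1}$. The information is at most $4/\varepsilon_i^2$. By the Cramér–Rao inequality, $\operatorname{Re}U_{ij}$ and $\operatorname{Im}U_{ij}$ each have variance at least $m_i^2\varepsilon_i^2/4$. For $j=i$, take $X_{ii}=\sqrt{-1}$ as the only nonzero entry. This gives $\operatorname{Var}(\operatorname{Im}U_{ii})\ge m_i^2\varepsilon_i^2/2$.

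Row $i$ of $U$ has unit norm, so

$$1-m_i^2=\sum_j\operatorname{Var}U_{ij}\ge m_i^2n_i\varepsilon_i^2/2.$$

Consequently

$$\mathbb E\|U_i-e_i\|_2^2=2(1-m_i)\ge1-m_i^2\ge\frac{n_i\varepsilon_i^2}{2+n_i\varepsilon_i^2}\ge\frac13\min\{1,n_i\varepsilon_i^2\}.$$

Summing over $i$ and dividing by $R$ completes the proof. ∎

## IX. Proof of Theorem 5

Put $F:=G/L-\bar\Lambda$, $\Xi:=M/L-\mathbb E\,\Psi^HE$ and $\hat\Gamma:=\Gamma+F$. Then

$$A/L=\hat\Gamma D_{\rm true}+(B+\Xi). \tag{16}$$

We bound $\Xi$ and $F$ separately and then apply Theorem 1 to (16). Throughout we use $\|\Psi\|_2^2\le\|\Psi\|_F^2\le R\gamma^2$.

### A. Upper bound for the mismatch

Each $W^{1/2}\Psi_l^HE_l$ has Frobenius norm at most $\beta:=\sqrt{9R/2}\,\sigma\gamma/\tau$, and expected squared norm at most $\sigma^2\operatorname{tr}(W\bar\Lambda)$. By independence, $\mathbb E\|W^{1/2}\Xi\|_F^2\le\sigma^2\operatorname{tr}(W\bar\Lambda)/L$.

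Changing one sample changes $\|W^{1/2}\Xi\|_F$ by at most $c=2\beta/L$. McDiarmid's inequality [13] bounds the probability of exceeding the mean by $r$ by $\exp(-2r^2/(Lc^2))$. Hence, with probability at least $1-e^{-L\delta^2/2}$,

$$\|W^{1/2}\Xi\|_F\le\sigma\sqrt{\operatorname{tr}(W\bar\Lambda)/L}+\beta\delta. \tag{17}$$

### B. Upper bound for the weights

The matrix Hoeffding inequality [14, Thm. 1.3] states that independent centered Hermitian $R\times R$ matrices with $\|X_l\|_2\le c$ satisfy

$$\mathbb P\Big\{\Big\|\sum_{l=1}^LX_l\Big\|_2\ge r\Big\}\le2Re^{-r^2/(8Lc^2)}.$$

The matrices $\Psi_l^H\Psi_l$ and $\bar\Lambda$ both lie between $0$ and $R\gamma^2I$. The inequality therefore applies to their difference with $c=R\gamma^2$. With probability at least $1-2Re^{-L\delta^2/2}$, we obtain $\|F\|_2\le\varepsilon\tau$, where $\varepsilon:=2R\gamma^2\delta/\tau<1$.

On this event, $\hat\Gamma\succeq\hat\tau I$ with $\hat\tau:=(1-\varepsilon)\tau$. Also $\|\hat\Gamma v\|_2\ge(1-\varepsilon)\|\Gamma v\|_2$ for all $v$, so

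$$\hat\tau^2\hat\Gamma^{-2}\preceq\tau^2\Gamma^{-2}\preceq I.$$

The function

$$f(y):=4y+\frac12\int_0^1\frac{y}{y+r}\,dr=4y+\frac y2\log\Big(1+\frac1y\Big)$$

is operator monotone, because each integrand is. For $0<y\le1$, it lies between $y(4-\frac12\log y)$ and $y(\frac92-\frac12\log y)$.

Let $\hat W$ be the weight matrix $\sum_i\omega_i\lambda_i^{-2}u_iu_i^H$, computed from $\hat\Gamma$ in place of $G$. By (3),

$$\hat W\preceq\hat\tau^{-2}f(\hat\tau^2\hat\Gamma^{-2})\preceq\hat\tau^{-2}f(\tau^2\Gamma^{-2})\preceq(1-\varepsilon)^{-2}W. \tag{18}$$

### C. Combined bound

Both events hold with probability at least $1-3Re^{-L\delta^2/2}$. By the remark closing Section V, Theorem 1 applies to (16). Together with (18), it gives

$$\|D^\star-D_{\rm true}\|_F\le\|\hat W^{1/2}(B+\Xi)\|_F\le\frac{\|W^{1/2}B\|_F+\|W^{1/2}\Xi\|_F}{1-\varepsilon}.$$

Substituting (17) gives (9). ∎
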